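# How Many Sweeps Does Swap Screening Need in Ultrahigh-dimensional Linear Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

The screening stage of Mukhopadhyay and Dutta (2024) sweeps $N$ times through a model of size $d$, replacing each covariate by its best substitute. The number $N$ is taken to be small on intuitive grounds. We determine how large it may have to be when $\log p=b_0n^r$, $0<r\le1$, and $d=O(\log n)$.

For every fixed design and mean satisfying their eigenvalue and signal-size conditions, the Gaussian error alone makes the search stop within $\exp\{Cd\sqrt{\log p\log n}\}=\exp\{n^{r/2+o(1)}\}$ swaps. This holds for all initial models at once, with probability tending to one. Running the search to a local optimum therefore costs $p^{1+o(1)}$ operations.

The exponent $r/2$ cannot be lowered. For $d\ge3$, and small $b_0$ if $r=1$, we construct designs satisfying all their assumptions on which the search, from a data-dependent initial model, finds the true covariates only after nearly this many sweeps. In the same range, a forward regression start can require $\exp(n^a)$ sweeps for any $a<\min(r/3,1/9)$. The results also hold for least squares.

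*Key words:* Best subset selection; Gaussian anti-concentration; Local search; Smoothed analysis.

*AMS Subject Classifications:* 62J05; 62F15; 68Q25.

## 1. Introduction

When a regression has far more covariates than observations, as in genetic association studies, even the models of one small size are too many to compare. A common remedy is to keep a single model of size $d$ and improve it by exchanging covariates. One *sweep* through the model takes about $dp$ evaluations, so the number of sweeps decides the cost.

In the frequentist literature this is the sequential replacement method (Miller, 2002). Vats and Baraniuk (2013) proved support recovery for a steepest-descent version under conditions on the correlations. Gamarnik and Zadik (2017) bounded the running time of a related search for independent Gaussian covariates and strong signals. For general designs, the usual argument for exact termination is that no model is visited twice (see, for example, Singh and Sun, 2025). It allows $\binom pd$ swaps, and we know of no earlier bound that is subpolynomial in $p$.

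In the Bayesian literature, Mukhopadhyay and Dutta (2024), henceforth MD, use the same search with the posterior probability as the score. They recommend a forward regression start and give intuitive reasons why a few sweeps should suffice. They conclude that the cost is nearly linear in $p$. Their theorems concern the posterior distribution and do not bound the number of sweeps.

The closest theory is smoothed analysis, introduced by Spielman and Teng (2004). For local search, see Etscheid and Röglin (2017), Angel *et al.* (2017), Chen *et al.* (2023) and Giannakopoulos *et al.* (2024), and for a lower bound, Michel and Scott (2023). These works perturb every cost coefficient, and their upper bounds are polynomial or larger in the number of items. In regression the design is not perturbed, and only $n$ random errors are available to separate exponentially many covariates.

In this paper we show that these errors limit the search to $\exp\{(\log p)^{1/2+o(1)}\}$ swaps under the growth, signal-size and eigenvalue conditions of MD. We then construct designs showing that the square root is exact for the worst initial model, when $d\ge3$ and $(\log p)/n$ is small. Thus the nearly linear cost claimed by MD holds even if the search is run until it stops. However, no number of sweeps polynomial in $n$ suffices in general, even from their recommended start.

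Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, Section 5 constructs the slow designs, and Section 6 discusses what remains open. All proofs are in Section A.

## 2. The model and the posterior score

Let
$$y=\mu+\sigma z,\qquad z\sim N(0,I_n),$$
and let $X=(x_1,\dots,x_p)$ be a non-random $n\times p$ matrix. A model is a set $\gamma$ of columns, with matrix $X_\gamma$ and projection $P_\gamma$. The mean $\mu$ lies in the span of the true model $\gamma_c$. A *supermodel* is a model containing $\gamma_c$. Norms are Euclidean, and dependence on $n$ is suppressed.

For a prior variance factor $g\ge1$, put
$$Q_\gamma=I-X_\gamma(g^{-1}I+X_\gamma'X_\gamma)^{-1}X_\gamma',\qquad R_\gamma=y'Q_\gamma y=\min_\beta\{\|y-X_\gamma\beta\|^2+\|\beta\|^2/g\}.$$
Among models of equal size, the posterior probability in equation (2) of MD is proportional to $\Phi_\gamma^{-n/2}$, where
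$$\Phi_\gamma=c_\gamma R_\gamma,\qquad c_\gamma=|g^{-1}I+X_\gamma'X_\gamma|^{1/n}.\tag{1}$$
We call $\Phi_\gamma$ the *score*. Everything below also covers least squares, for which $g=\infty$ and $c_\gamma=1$.

For $l\notin T$, the Sherman–Morrison formula gives
$$Q_{T\cup l}=Q_T-u_lu_l',\qquad u_l=Q_Tx_l/\sqrt{\lambda_l},\qquad \lambda_l=g^{-1}+x_l'Q_Tx_l.\tag{2}$$
Adding $l$ multiplies the determinant in (1) by $\lambda_l$.

## 3. The screening algorithm

1. *Initialization.* Take a model of size $d$. The *forward regression start* is built from the empty model by adding, $d$ times, the covariate that gives the smallest score or the smallest residual sum of squares.
2. *Sweep.* Visit each of the $d$ positions once, in any order. Let $T$ be the covariates in the other positions, and find $l\notin T$ minimizing $\Phi_{T\cup l}$. Put $l$ in the visited position if this strictly lowers the score.
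3. *Repetition.* Perform $N$ sweeps, stopping if a sweep changes nothing.

A *greedy path* is a sequence of models of size $d$ with strictly decreasing scores, each obtained from its predecessor by deleting some covariate and inserting a best replacement. The algorithm follows a greedy path, as does that of Vats and Baraniuk (2013).

## 4. The number of sweeps

**Assumptions:** MD impose their design conditions on models of size $O(\log n)$. We denote this size by $D$, and assume $d<D\le C_0\log n$ for a constant $C_0\ge1$. The error variance is fixed.

(A1) $p=\lceil\exp(b_0n^r)\rceil$, with fixed $b_0>0$ and $0<r\le1$.

(A2) The true model is unique and has fixed size, and $\|\mu\|^2=O(n)$.

(A3) For $|\gamma|\le D$, the eigenvalues of $X_\gamma'X_\gamma$ lie in $[\tau_{\min},n^2\tau_{\max}]$, for positive constants $\tau_{\min},\tau_{\max}$.

(A4) Every non-supermodel of size at most $D$ satisfies
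$$\|(I-P_\gamma)\mu\|^2>\max\{\delta_0n^{1-s_0},\,4\sigma^2|\gamma_c|\log p\},$$
for constants $\delta_0>0$ and $0<s_0<1/2$.

### 4.1. An upper bound for every design

**Theorem 1:** Let $K\ge\max(n,100)$ and $1\le d<\min(n,p)$. Suppose that $\|\mu\|\le\sigma K$, that any $d+1$ columns have all their singular values in $[1/K,K]$, and that $1/2\le c_\gamma\le2$ whenever $|\gamma|=d$. Then, with probability at least $1-2e^{-n/2}-2p^{-2}$, every greedy path has at most
$$\exp\{Cd\sqrt{\log p\,\log K}\}$$
swaps, where $C$ is an absolute constant.

Under (A1)–(A3) we have $c_\gamma=1+O(d\log n/n)$, and the theorem applies with $K=n^2$ for large $n$. The algorithm then stops within $\exp\{n^{r/2+o(1)}\}$ sweeps, at a total cost of $p^{1+o(1)}$ arithmetic operations. The initial model may depend on the data in any way.

As in Etscheid and Röglin (2017), the proof extracts many near ties from a slowly improving path. A direct union bound pays a factor $p$ for every covariate that enters. We show that a blurred copy of $y$ already confines each best replacement to a short list, so that powers of $p$ are paid only for the first model.

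The short lists come from an anti-concentration bound, Lemma 1. It is related to Nazarov's inequality (see Chernozhukov *et al.*, 2017) and to the study of near-maximal Gaussian coordinates by Shen (2027).

**Remark 1:** Choosing the best replacement is essential. For fixed $T$, sorting the models $T\cup l$ by score gives a path of $p-d$ improving swaps whenever these scores are distinct.

### 4.2. A matching lower bound

**Theorem 2:** Assume (A1) and $d\ge3$. If $r=1$, assume also that $b_0\le1/(40C_0)$. Fix $\kappa\in(0,1)$ and put $L=\min(\log p,n^{1-\kappa})$. There are a constant $c>0$ and, for large $n$, non-random $X$ and $\mu$ satisfying (A2)–(A4) with $|\gamma_c|=2$, with the following property. With probability tending to one, there is an initial model, depending on $y$, for which:

A. Neither true covariate is in the model during the first $\exp\{c\sqrt{L\log n/D}\}$ sweeps.

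B. If the sweeps are continued, the algorithm stops at a supermodel.

For $r<1$, choosing $\kappa<1-r$ gives $L=\log p$. If $D$ is also bounded, Theorems 1 and 2 show that the worst-case number of sweeps is
$$\exp\{\Theta(\sqrt{\log p\,\log n})\}.$$
For $D\asymp\log n$ and $r<1$, its logarithm lies between constant multiples of $\sqrt{\log p}$ and $\sqrt{\log p}\,(\log n)^{3/2}$. Since $\kappa$ is arbitrary, the exponent $r/2$ is exact at $r=1$ as well.

Part B shows that the long run matters statistically: stopping early loses both true covariates, and continuing recovers both.

### 4.3. The forward regression start

**Theorem 3:** Let $p$, $d$ and $D$ be as in Theorem 2, and fix $0<a<\min(r/3,1/9)$. For large $n$ there are non-random $X$ and $\mu$ satisfying (A2)–(A4) with $|\gamma_c|=2$ such that, from the forward regression start and with probability tending to one:

A. Neither true covariate is in the model during the first $\exp(n^a)$ sweeps.

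B. If the sweeps are continued, the algorithm stops at a supermodel.

**Remark 2:** In both examples, with probability tending to one, every supermodel of size $d$ has higher posterior probability than every non-supermodel of that size; see (6). This dominance is one of the reasons MD give for expecting a small $N$.

## 5. Construction of the slow designs

The search will walk along a long row of covariates, called a *corridor*. The gain per step is tiny, so noise would ordinarily stop the walk. However, the noise affects these steps essentially through a subspace of small dimension. We provide so many corridors that, for one of them, the noise is almost orthogonal to this subspace.

For Theorem 3, a *prelude* makes the search measure the noise and enter that corridor. Making local search carry out a computation is a classical idea (Schäffer and Yannakakis, 1991). The measurement adapts the sign averaging of Plan and Vershynin (2013) and the moving thresholds of Baraniuk *et al.* (2017).

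Take $\sigma=1$. The corridor length $H$ is an integer chosen in the proofs, with $\log H$ at least a positive power of $n$. Put
$$\delta=n^{-\kappa/100},\quad \epsilon=\delta^3,\quad \alpha=\epsilon\sqrt n,\quad w=\Big\lceil\frac{20D\log H}{\log(1/\delta)}\Big\rceil,\quad G=H^{37w},\quad w'=\lceil\log G\,\log^3n\rceil.$$
A *class* is one of the 18 pairs $\chi\in\mathbb Z_6\times\{0,1,2\}$. Fix the following mutually orthogonal objects in $\mathbb R^n$:

- subspaces $U_\chi$ of dimension $\lfloor n/100\rfloor$ and $V_\chi$ of dimension $w'$;
- a subspace $F$ of dimension $\lfloor n/2\rfloor$;
- unit vectors $e_0,\dots,e_d$, $f_0,\dots,f_3$, $e_{\rm ref}$ and $q_\star$.

Let $V=\bigoplus_\chi V_\chi$ and $n_V=\dim V$. The mean is
$$\mu=2\sqrt n\,e_0+\alpha(e_1+\dots+e_d+f_1+f_2+f_3)+\sqrt{n_V}\,(\log n)^3e_{\rm ref}.$$

Lemma 4 supplies unit vectors $\psi_1,\dots,\psi_H\in\mathbb R^w$, any $5D$ of which have least singular value at least $\delta$. It also supplies $p$ unit vectors in $F$, any $D$ of which have least singular value at least $n^{-1/4}$. The latter needs $\log p\le\lfloor n/2\rfloor\log n/(16D)$, which follows from the condition on $b_0$. For $j\le G$ and each class $\chi$, draw independent uniformly random isometric embeddings $\Gamma_{j,\chi}:\mathbb R^w\to V_\chi$.

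### 5.1. The measuring routine

This routine is used only for Theorem 3. Put $\rho_k=(7/8)^k/\log^2n$, and let $k_1$ be the first $k$ with $\rho_k\le H^{-2}$. There are $k_1$ rounds of $B=n_V\lceil\log^3n\rceil$ tests, hence $J=Bk_1$ tests in all.

For each test draw a separate list of $H^4$ independent entries $\ell=(h,\tau)$. Here $h$ is uniform on the unit sphere of $V$, and $\tau$ is independent and uniform on $[-3\rho_0,3\rho_0]$. Put
$$\omega_\ell=(h-\tau e_{\rm ref})/\sqrt{1+\tau^2}.$$

Start with $\hat\theta=0$. In round $k=0,\dots,k_1-1$, each test uses the first entry of its list with $|\langle h,\hat\theta\rangle-\tau|\le H^{-3}$, or the first entry if there is none. Its outcome is $s=\operatorname{sign}\langle\omega_\ell,y\rangle$. After the round, move $\hat\theta$ a distance $\rho_k/4$ in the direction of the average of the $B$ vectors $sh$, unless this average is zero. Finally, output an index $j$ minimizing $\max_\chi\|\Gamma_{j,\chi}'\hat\theta\|$.

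Once the lists and embeddings are drawn, each entry used, and the output, is a function of the string of earlier outcomes.

### 5.2. Nodes and labels

Put $t_1=0$ for Theorem 2 and $t_1=6J+5$ for Theorem 3, and let $t_\star=t_1+H+1$. Each *node* has a time in $\{1,\dots,t_\star\}$ and a type in $\{1,2,3\}$, congruent to its time modulo 3.

- At time $6i\le t_1$ there is a *test node* $(\ell,s)$ for each entry $\ell$ of the $i$th list and each $s=\pm1$.
- At any other time $t\le t_1$ there is a *memory node* for each string of $\lfloor t/6\rfloor$ outcomes.
- At each time $t_1<t<t_\star$ there is a *corridor node* for each $j\le G$.
- At time $t_\star$ there is a single node $v_\star$.

For each pair of times $t<t'\le t+2$, every node of either time shows a symbol, as in the table. Two nodes of these two times are *linked* if their symbols agree. A memory node shows the entry, outcome or index that the routine associates with its string.

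| Nodes at times $t<t'$ | Symbol |
|---|---|
| memory, memory | the first $\lfloor t/6\rfloor$ outcomes |
| memory, test, with $t'=t+1$ | the entry $\ell$ |
| test, memory, with $t'=t+1$ | the pair $(\ell,s)$ |
| memory or corridor, corridor | the index $j$ |
| all other pairs, including those with a time outside $\{1,\dots,t_\star\}$ | a constant |

Each symbol for the times $(t,t+k)$ receives a unit vector, its *label*, of class $\chi=(t\bmod6,k)$. Each node of time $t$ also receives a *private label* of class $(t\bmod6,0)$, except that $(\ell,1)$ and $(\ell,-1)$ share one. The labels are as follows.

- The symbol $(\ell,s)$ has the *test label* $s\omega_\ell$.
- If $t$ and $t+k$ are both corridor times, with $k\in\{0,1,2\}$, the label for corridor $j$ is $\Gamma_{j,\chi}\psi_{t-t_1}$.
- The private label of $v_\star$ is $q_\star$.
- All other labels are *ordinary*. They are independent and uniform on the unit sphere of $U_\chi$.

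For a node $v$ of time $t$, let $q^0$ be its private label and $q^{\pm k}$ its label for the pair of times $t$ and $t\pm k$. Define
$$\zeta_v=q^0+q^{+1}+q^{+2}-q^{-1}-q^{-2}.$$
For Theorem 3 only, the unique node of time 1 is *special*: it has $\zeta_v=\sqrt{7/2}\,q^0+(q^{+1}+q^{+2})/2$. All other nodes are *regular*.

Let $\Lambda$ be the number of nodes and $Z=3\sqrt{\log\Lambda}$. Our choices of $H$ will satisfy
$$\log\Lambda\le L/2,\qquad (t_1+5)Z=o(\alpha\epsilon^2).\tag{3}$$
Since $G\le\Lambda$, this gives $n_V\log^6n=o(n)$. Hence the subspaces fit in $\mathbb R^n$, and $\|\mu\|^2=(4+o(1))n$.

### 5.3. The covariates

Put $\phi_1=\phi_2=\phi_3=0$ and, for $t\le t_\star-3$,
$$\phi_{t+3}-\phi_t=\frac{30\epsilon Z_t}{\alpha},\qquad Z_t=\begin{cases}1/H,&t_1+3\le t\le t_1+H-5,\\ Z,&\text{otherwise.}\end{cases}\tag{4}$$
By (3), $0\le\phi_t\le\epsilon^3$. The columns of $X$ are:

- for each node $v$ of time $t$ and type $i$, the vector $x_v=\sqrt n\,(e_i\cos\phi_t+f_i\sin\phi_t+\epsilon\zeta_v)$;
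- for $4\le i\le d$, an *anchor* $\sqrt n\,e_i$, of type $i$;
- the vector $x_{\star\star}=x_\star+\epsilon^4\mu$, where $x_\star=x_{v_\star}$;
- *fillers* $\sqrt n\,(f_0+\epsilon^2f)$, with $f$ among the chosen vectors in $F$, bringing the total to $p$.

The true model is $\{x_\star,x_{\star\star}\}$. Every column has squared norm $(1+o(1))n$.

## 6. Concluding remarks

Under the conditions of Theorem 2, the worst-case number of sweeps is $\exp\{n^{r/2+o(1)}\}$. This is smaller than every positive power of $p$ and larger than every power of $n$. The slow designs are artificial, and they do not conflict with the good behaviour that MD report in simulations.

Theorem 1 bounds the time to reach a local optimum and does not assert that this optimum is a supermodel. Two quantitative gaps remain. For $d\asymp\log n$ and $r<1$, the logarithms of our bounds differ by a factor $(\log n)^{3/2}$. For the forward regression start, we have shown only that the exponent lies between $\min(r/3,1/9)$ and $r/2$.

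## A. ANNEXURE

Rescaling $y$ does not affect the algorithm, so we take $\sigma=1$. We use two standard facts. First, $P(\|z\|>2\sqrt n)\le e^{-n/2}$. Second, a ball of radius $R$ in $\mathbb R^m$ contains at most $(1+2R/\rho)^m$ points at mutual distances at least $\rho$.

### A.1. Auxiliary results

**Lemma 1:** Let $u_1,\dots,u_q$ lie in the unit ball of $\mathbb R^n$, at mutual distances at least $\rho\in(0,1]$. Let $b_1,\dots,b_q\in\mathbb R$ and $\theta>0$. Let $A(z)$ be the set of $i$ for which $\langle u_i,z\rangle-b_i$ is within $\theta$ of the largest of these values. For every integer $m\ge1$,
$$P\{\|z\|\le2\sqrt n,\ |A(z)|>6(5/\rho)^m\}\le2(128n^{3/2}\theta/\rho^2)^m.$$

**Proof:** Give $u_i$ a probability proportional to $\exp\{(\langle u_i,z\rangle-b_i)/\theta\}$, and let $\bar u(z)$ and $\Sigma(z)$ be the resulting mean and covariance. Put $s=1/(4\sqrt n)$. The map $z\mapsto z+s\bar u(z)$ has derivative $I+s\Sigma/\theta\succeq I$, so it is injective. With $\varphi$ the standard normal density,
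$$\int\varphi(z+s\bar u)\det(I+s\Sigma/\theta)\,dz\le1.$$
On $\|z\|\le2\sqrt n$ we have $\varphi(z+s\bar u)\ge e^{-1/2-1/32}\varphi(z)\ge\varphi(z)/2$. Put $\lambda=\rho^2/(32n)$. By Markov's inequality, the event that $\|z\|\le2\sqrt n$ and $\Sigma$ has $m$ eigenvalues of size at least $\lambda$ has probability at most $2\{\theta/(s\lambda)\}^m$. This is the stated bound.

Suppose $\Sigma$ has fewer than $m$ such eigenvalues. Then the mean squared distance of the $u_i$ from some affine subspace of dimension below $m$ is at most $\rho^2/32$. At least half of the probability therefore lies within $\rho/4$ of that subspace. The projections of these points are $\rho/2$-separated, so there are at most $(5/\rho)^m$ of them.

The largest probability is thus at least $\frac12(\rho/5)^m$. Each member of $A(z)$ has at least $1/e$ times that probability, so $|A(z)|\le2e(5/\rho)^m$. □

In Lemmas 2 and 3, assume the conditions of Theorem 1 and $p\ge K$. Put
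$$m=\big\lceil\sqrt{\log p/\log K}\,\big\rceil+7,\qquad \tau=K^{-20dm}.$$
Then $m\ge8$ and $p\le K^{m^2}$. On $\|z\|\le2\sqrt n$ we have $\|y\|\le2K$, so $R_\gamma\le4K^2$ and $\Phi_\gamma\le8K^2$. For $|T|=d-1$, let $B_T(y,\tau)$ be the set of $l\notin T$ for which $\Phi_{T\cup l}$ is within $\tau$ of its minimum.

**Lemma 2:** Outside an event of probability $p^{-2}$, $\|z\|\le2\sqrt n$ implies $|B_T(y,\tau)|\le K^{3m}$ for all $T$.

**Proof:** Fix $T$ and use (2). Since $Q_T^2\preceq Q_T$, we have $\|u_l\|\le1$. Also, $u_l$ is a combination of $x_l$ and the columns of $T$, with coefficient at least $1/(2K)$ on $x_l$. The singular value condition shows that the vectors $\pm u_l$ are at mutual distances at least $\rho=1/(2K^2)$.

Round $R_T$ up, and $\min_l\Phi_{T\cup l}$ down, to multiples $\bar R$ and $\bar\Phi$ of $\tau$. There are at most $K^5/\tau^2$ possible pairs. For each pair define $b_l=(\bar R-\bar\Phi/c_{T\cup l})_+^{1/2}$.

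We have $\langle u_l,y\rangle^2=R_T-\Phi_{T\cup l}/c_{T\cup l}$. For the realized pair, $b_l^2-\langle u_l,y\rangle^2$ is therefore nonnegative for all $l$, and at most $5\tau$ for $l\in B_T(y,\tau)$. So all the functions $\pm\langle u_l,y\rangle-b_l$ are nonpositive, and each $l\in B_T(y,\tau)$ supplies one that is at least $-\sqrt{5\tau}$.

Apply Lemma 1 with $\theta=\sqrt{5\tau}$ to every fixed $T$ and every fixed pair. We have $6(10K^2)^m\le K^{3m}$. As $m/2-2\ge m/4$, the total failure probability is at most
$$2p^dK^5\tau^{-2}(K^8\sqrt\tau)^m\le K^{3dm^2}\tau^{m/4}=K^{-2dm^2}\le p^{-2}.\qquad\square$$

**Lemma 3:** Let $W$ be a subspace of dimension at most $dm$. Call a column *close* to $W$ if its distance from $W$ is at most $1/(4K^2)$. There are at most $K^{8dm}$ sets of at most $d$ close columns.

**Proof:** Associate with each set of at most $\lceil d/2\rceil$ close columns their sum. Two such sets involve at most $d+1$ columns, so distinct sets have sums at least $1/K$ apart. Each sum has norm at most $K^2$ and lies within $1/(4K)$ of $W$. The projections on $W$ are thus $1/(2K)$-separated, and number at most $(1+4K^3)^{dm}\le K^{4dm}$. Every set of at most $d$ close columns is a union of two such sets. □

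**Lemma 4:** If $w\ge3k$, $0<\delta\le(9k)^{-2}$ and $k\le M\le\delta^{-w/(4k)}$, there are $M$ unit vectors in $\mathbb R^w$, any $k$ of which have least singular value at least $\delta$.

**Proof:** Draw $M$ independent uniform points in the unit ball. A fixed unit coefficient vector in $\mathbb R^k$ has an entry of size at least $k^{-1/2}$. The corresponding combination of $k$ points therefore has norm at most $2\delta$ with probability at most $(2\delta\sqrt k)^w\le\delta^{3w/4}$.

The coefficient sphere has a $\delta/\sqrt k$-net of size at most $(3\sqrt k/\delta)^k\le\delta^{-5k/4}$, and any $k$ points have operator norm at most $\sqrt k$. The failure probability is at most $M^k\delta^{3w/4-5k/4}<1$. Rescaling the points to unit length cannot decrease a least singular value. □

The remaining lemmas concern Section 5, and assume (3) and large $n$. Call $y$ *typical* if $\|z\|^2\le2n$, $|\langle q,y\rangle|\le Z$ for every label $q$, and $|\langle e,z\rangle|\le Z$ for each of the named unit vectors $e$.

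**Lemma 5:** With probability tending to one, the random design has the following properties.

(a) Regular nodes have $\|\zeta_v\|^2=5$. For regular nodes of different types, $\langle\zeta_u,\zeta_v\rangle$ equals $-1$ if they are linked, and is at least $-1+\delta^2$ otherwise. The special node has $\|\zeta_v\|^2=4$. Its inner product is $-1/2$ with the nodes of times 2 and 3, and at least $-1/100$ with all other nodes of types 2 and 3.

(b) Any $D$ of the vectors $\zeta_v$ have least singular value at least $\delta^2$.

(c) Assumptions (A2)–(A4) hold.

(d) Given the design, $y$ is typical with probability $1-o(1)$, uniformly. For typical $y$, every non-supermodel has $R_\gamma\ge3n$, and every supermodel has $R_\gamma\le(2+o(1))n$.

**Proof:** Call the range of each $\Gamma_{j,\chi}$, and each line spanned by an ordinary label, by $q_\star$ or by some $\omega_\ell$, a *block*. We claim that, with probability tending to one,
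$$|\langle x,x'\rangle|\le\|x\|\|x'\|/(100D)\quad\text{for }x,x'\text{ in different blocks.}\tag{5}$$
For a uniform unit vector in dimension $k$, the inner product with a fixed unit vector exceeds $t$ in size with probability at most $2e^{-kt^2/2}$. This handles the ordinary labels, because $L=o(n/D^2)$.

There are at most $19G$ blocks in $V\oplus\mathbb Re_{\rm ref}$. Their $e_{\rm ref}$ components contribute at most $9\rho_0^2=o(1/D)$ to the cosine. Using $1/4$-nets, each pair violates (5) with probability at most $2\cdot9^{2w}\exp(-cw'/D^2)$, for an absolute $c>0$. Since $w\le\log G=o(w'/D^2)$, the claim follows.

*Part (a).* Apart from test labels, labels of different classes are orthogonal. Test labels are orthogonal to all ordinary labels. This gives the norms.

The residues $\pm1,\pm2$ are distinct modulo 6. Hence two nodes of different types have at most one class in common, and it occurs in them with opposite signs. Suppose that neither node carries a test label, or that their times differ by at most two. Then only this class contributes. For regular nodes the contribution is $-1$ if they are linked. Otherwise it is at least $-1+\delta^2$, by (5), the choice of the $\psi_t$, and the fact that opposite test labels contribute $+1$.

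In the remaining case, one node carries only test and ordinary labels, and the two nodes share no block. Their inner product is then at least $-1/4$ by (5). The special node carries only ordinary labels, and the class argument applies to it with the factor $1/2$.

*Part (b).* Expand $\sum_vb_v\zeta_v$ in labels, treating $\pm\omega_\ell$ as one vector, and let $\tilde b$ be the coefficients. At most $5D$ labels occur. By (5) and the choice of the $\psi_t$, the sum has norm at least $\delta\|\tilde b\|/2$.

The private labels give $|b_v|\le\|\tilde b\|$ for non-test nodes, and $|b_{(\ell,1)}+b_{(\ell,-1)}|\le\|\tilde b\|$. The coefficient of $\omega_\ell$ is $b_{(\ell,1)}-b_{(\ell,-1)}$ plus a signed sum of at most $D$ non-test coefficients. Thus $\|b\|\le D^2\|\tilde b\|$, and $\delta/(2D^2)\ge\delta^2$.

*Part (c).* Node columns, anchors and fillers form three mutually orthogonal families. Any $D$ of these columns have least singular value at least $\sqrt n\min(\epsilon\delta^2,\epsilon^2n^{-1/4})$, which tends to infinity.

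To include $x_{\star\star}$, write $Xb=\epsilon^4b_{\star\star}\mu+X\bar b$, where $\bar b$ transfers the coefficient of $x_{\star\star}$ to $x_\star$. The $e_0$ coordinate gives $2\sqrt n\,\epsilon^4|b_{\star\star}|\le\|Xb\|$, and hence $\|X\bar b\|\le3\|Xb\|$. So $\|b\|=o(1)\|Xb\|$ for $D$-sparse $b$. The largest eigenvalue is at most $2nD$, and (A3) follows.

A model omitting $x_{\star\star}$ is orthogonal to $e_0$. A model omitting $x_\star$ is orthogonal to $e_0-2\epsilon^3q_\star$. Thus $\mu$ is at squared distance at least $(4-o(1))n$ from the span of every non-supermodel. This proves (A2) and (A4).

*Part (d).* A union bound over at most $6\Lambda$ unit vectors bounds all the noise coordinates in question by $2\sqrt{\log\Lambda}$, except with probability $12/\Lambda$. The only labels not orthogonal to $\mu$ are test labels. For them $|\langle\omega_\ell,\mu\rangle|\le3\sqrt{n_V}\log n\le\sqrt{\log\Lambda}$, since $\Lambda\ge2^J$. So $y$ is typical with probability $1-o(1)$.

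The two vectors used in part (c) give the lower bound on $R_\gamma$. The upper bound follows by using the true coefficients, whose squared norm is $2\epsilon^{-8}=o(n)$. □

For such a design and typical $y$, (A3) gives $\Phi_\gamma=R_\gamma+O(d\log n)$ whenever $|\gamma|\le d$. In particular,
$$\Phi_\gamma\le(2+o(1))n\ \text{ for supermodels},\qquad \Phi_\gamma\ge(3-o(1))n\ \text{ otherwise.}\tag{6}$$
Call a model *proper* if it consists of node columns and anchors of distinct types. Here $x_{\star\star}$ counts as a second copy of $v_\star$. Put $Y_i=\langle y,e_i\rangle$. By (3), $Y_i^2=\alpha^2+o(\alpha^2\epsilon^2)$ for $1\le i\le d$.

**Lemma 6:** For a design as in Lemma 5 and typical $y$, the following hold uniformly.

(a) If $\gamma$ is proper and $I(\gamma)$ is its set of types, then
$$\Phi_\gamma=\|y\|^2-\sum_{i\in I(\gamma)}Y_i^2+\alpha^2\epsilon^2\Big\{\Big\|\sum_{\text{nodes }v\in\gamma}\zeta_v\Big\|^2+O(\epsilon)\Big\}.$$

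(b) If $T$ is proper, has size below $d$ and contains no true covariate, then every best addition to $T$ gives a proper model.

(c) Let $T$ consist of the anchors and two regular nodes of different types. Let $u,v$ be regular nodes linked to both. Then $\Phi_{T\cup v}<\Phi_{T\cup u}$ if and only if $\langle x_v-x_u,y\rangle>0$. In this part the copy $x_{\star\star}$ is excluded.

**Proof:** Write $a_l=x_l/\sqrt n$.

*Part (a).* A node column of type $i$, including $x_{\star\star}$, has $\langle a_l,y\rangle=Y_i+O(\alpha\epsilon^3)$. The Gram matrix of the $a_l$, plus the ridge term $I/(gn)$, equals $I+\epsilon^2M+O(\epsilon^4)$ in operator norm. Here $M$ has entries $\langle\zeta_u,\zeta_v\rangle$ on the nodes and is zero elsewhere. The inverse is $I-\epsilon^2M+O(\epsilon^4)$. Substitution in $R_\gamma$ proves the claim, because $d\epsilon\to0$ and $d\log n=o(\alpha^2\epsilon^3)$.

*Part (b).* By part (a), adding a missing type lowers the score by $(1+o(1))\alpha^2$. A ridge residual is at least the least squares residual, and part (a) also holds for least squares. It therefore suffices to show that any other addition lowers the least squares residual by $o(\alpha^2)$.

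A filler is orthogonal to $T$, and gains at most $(Z+\epsilon^2\|z\|)^2=o(\alpha^2)$.

Otherwise $l$ has the type of some node $v\in T$. Put $\Delta=a_l-a_v$. Then $\langle\Delta,y\rangle=O(\alpha\epsilon^3)$. The inner products of $\Delta$ with the normalized node columns and anchors of $T$ are $O(\epsilon^2)$ and $O(\epsilon^4)$, respectively. The fitted coefficients of these columns are $O(\alpha)$. Hence
$$\langle a_l,(I-P_T)y\rangle=\langle\Delta,(I-P_T)y\rangle=O(\alpha\epsilon^2).$$
By Lemma 5(b), $\|(I-P_T)a_l\|\ge\epsilon\delta^2-O(\epsilon^4)$. The gain is $O(\alpha^2\epsilon^2/\delta^4)=o(\alpha^2)$.

*Part (c).* By Lemma 5(a), $\|x_u\|=\|x_v\|$ and $X_T'x_u=X_T'x_v$. So $\lambda_u=\lambda_v$ in (2), the determinants agree, and $Q_T(x_v-x_u)=x_v-x_u$. Therefore
$$R_{T\cup u}-R_{T\cup v}=\lambda_u^{-1}\langle x_v-x_u,y\rangle\,\langle Q_T(x_u+x_v),y\rangle.$$
The last factor is $(2+o(1))\alpha\sqrt n>0$. □

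Call corridor $j$ *quiet* if $\|\Gamma_{j,\chi}'y\|\le1/H$ for all $\chi$.

**Lemma 7:** Take a design as in Lemma 5, a typical $y$ and a quiet corridor $j$. If there is a prelude, suppose that the routine outputs $j$ and that no $\langle\omega_\ell,y\rangle$ is zero. Let $v_1,\dots,v_{t_\star}$ be the nodes recording the run of the routine, if any, followed by corridor $j$ and $v_\star$. Start the algorithm at the anchors and $v_1,v_2,v_3$. Then no true covariate enters in the first $(H-3)/3$ sweeps, and the algorithm stops at a supermodel.

**Proof:** Suppose the current model consists of the anchors and $v_t,v_{t+1},v_{t+2}$, with $t\le t_\star-3$. By Lemma 6(b), the anchors stay, and a node can be replaced only by one of its own type. By Lemma 6(a), candidates $v$ are compared, up to $O(\epsilon)$, through the cost
$$\|\zeta_v\|^2+2\sum_u\langle\zeta_u,\zeta_v\rangle,$$
where the sum is over the two retained nodes.

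First suppose that both retained nodes are regular. A regular candidate linked to both has cost 1. Every other regular candidate has cost at least $1+2\delta^2$, and the special node has cost at least 2. Since $\epsilon=o(\delta^2)$, only regular candidates linked to both can win.

If the special node is retained, then $t=1$. The incumbent, $v_2$ or $v_3$, has cost 2, and every rival has cost at least $2.9$. So the incumbent stays.

By the table of symbols, $v_{t+1}$ is the only node linked to both $v_t$ and $v_{t+2}$, so it stays. The node $v_{t+2}$ also stays. For $t>1$ it has just been chosen as the best addition to the other columns, and for $t=1$ it is the only node linked to both $v_1$ and $v_2$.

Now consider the position of $v_t$. A node linked to both $v_{t+1}$ and $v_{t+2}$ has time $t$ or $t+3$. Let $u$ and $v$ be regular nodes of this kind, of times $t$ and $t+3$. All their labels $q$ satisfy $|\langle q,y\rangle|\le Z_t$. Indeed, when $Z_t=1/H$, all these labels belong to the quiet corridor. The function $\phi\mapsto\langle e_i\cos\phi+f_i\sin\phi,y\rangle$ has derivative at least $\alpha/2$ on $[0,\epsilon^3]$. By (4),
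$$\langle x_v-x_u,y\rangle/\sqrt n\ge15\epsilon Z_t-10\epsilon Z_t>0.$$
By Lemma 6(c), the winner has time $t+3$.

There is only one linked candidate of that time, unless it is a test time. In that case the candidates are $(\ell,\pm1)$, where $\ell$ is the entry chosen by the routine. Their columns differ by $2\sqrt n\,\epsilon\,\omega_\ell$, so Lemma 6(c) selects the sign of $\langle\omega_\ell,y\rangle$.

Thus $v_t$ is replaced by $v_{t+3}$, except that at the last step the winner may be either $x_\star$ or $x_{\star\star}$. There are at least $H-2$ such swaps, and a sweep makes at most three.

Once one true covariate is present, a visit to any other position can complete a supermodel. By (6) it does so, and the algorithm never leaves the supermodels afterwards. □

**Lemma 8:** (a) If $\theta\in V$ is independent of the embeddings, then with probability at least $1-e^{-H}$ some $j$ has $\|\Gamma_{j,\chi}'\theta\|\le H^{-2}\|\theta\|$ for all $\chi$.

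(b) With probability tending to one over $y$, the lists and the embeddings, the measuring routine outputs a quiet corridor.

**Proof:** *Part (a).* The first $w$ coordinates of a uniform unit vector in $\mathbb R^{w'}$ have a radially decreasing density on the unit ball. They therefore have norm at most $t$ with probability at least $t^w$. Each $j$ succeeds independently with probability at least $H^{-36w}$, and $G=H^{37w}$.

*Part (b).* Put $\theta=P_Vy/\langle y,e_{\rm ref}\rangle$, where $P_V$ is the projection on $V$. With probability tending to one, $0<\langle y,e_{\rm ref}\rangle\le n$ and $\|\theta\|\le\rho_0$. Condition on such a $y$. We show by induction that $u=\theta-\hat\theta$ has $\|u\|\le\rho_k$ at the start of round $k$.

This bound gives $\|\hat\theta\|\le2\rho_0$. Each entry then qualifies with probability $H^{-3}/(3\rho_0)$, whatever its direction $h$. So each list of the round contains a qualifying entry, except with probability at most $e^{-H}$, and the selected directions are independent and uniform.

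If $\|u\|\le\rho_k/2$, any move of length $\rho_k/4$ leaves an error below $\rho_{k+1}$. Otherwise $\|u\|>H^{-2}/2$. Each outcome $\operatorname{sign}(\langle h,\theta\rangle-\tau)$ then equals $\operatorname{sign}\langle h,u\rangle$ unless $|\langle h,u\rangle|\le H^{-3}$, which has probability $O(\sqrt n/H)$.

The unit vector $h\operatorname{sign}\langle h,u\rangle$ has mean $\lambda u/\|u\|$, where $\lambda=E|h_1|\ge(3n_V)^{-1/2}$. By the bounded differences inequality, an average of $B$ independent copies is within $(1+\log n)/\sqrt B\le\lambda/4$ of its mean, except with probability $\exp(-\frac12\log^2n)$. Its direction is then within $1/2$ of $u/\|u\|$. The new error is at most
$$\|u\|-\rho_k/4+\rho_k/8\le\rho_{k+1}.$$

Since $J\le n$, the failure probabilities sum to $o(1)$. At the end, $\|\theta-\hat\theta\|\le H^{-2}$ and $\|\hat\theta\|\le1$. The vector $\hat\theta$ is independent of the embeddings. By part (a), the output satisfies $\|\Gamma_{j,\chi}'y\|\le2nH^{-2}\le1/H$ for all $\chi$. □

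### A.2. Main results

#### A.2.1. Proof of Theorem 1

**Proof:** If $p<K$, the trivial bound $p^d$ suffices. Otherwise take $m$ and $\tau$ as in Lemma 2, and put $\nu=\tau/K^3$ and $\eta=K^{-140dm}$. Write $y=y_0+\nu\xi$, where $y_0\sim N(\mu,(1-\nu^2)I)$ and $\xi\sim N(0,I)$ are independent.

*Short lists.* Let $\mathcal L_T=B_T(y_0,\tau/2)$ if this set has at most $K^{3m}$ elements, and let $\mathcal L_T$ be empty otherwise. These lists depend only on $y_0$.

Let $E$ be the event that $\|z\|\le2\sqrt n$, $\|\xi\|\le2\sqrt n$, and the conclusion of Lemma 2 holds. On $E$, the scores at $y$ and $y_0$ differ by at most $2\|y-y_0\|\|y+y_0\|\le\tau/4$. Hence $B_T(y_0,\tau/2)\subseteq B_T(y,\tau)$, and $\mathcal L_T$ contains every best addition to $T$ at $y$.

*Chains.* For a sequence of models $\gamma_0,\dots,\gamma_m$ of size $d$, let $W_i$ be the span of all columns in $\gamma_0,\dots,\gamma_{i-1}$. Call the sequence a *chain* if each $\gamma_i$, $i\ge1$, has the form $T_i\cup l_i$, where:

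- every column of $T_i$ is close to $W_i$;
- $l_i\in\mathcal L_{T_i}$, and $x_{l_i}$ is not close to $W_i$.

The set of chains depends only on $y_0$. By Lemma 3, its size is at most
$$p^d(K^{8dm}K^{3m})^m\le K^{12dm^2}.$$

*A chain is unlikely to have nearly equal scores.* Condition on $y_0$. Fix a chain and multiples $\bar S\in[0,4K^2]$ and $\bar\Phi\in[0,8K^2]$ of $\eta$. Consider the event
$$\|y\|^2\in[\bar S,\bar S+\eta],\qquad \Phi_{\gamma_i}\in[\bar\Phi,\bar\Phi+\eta]\quad(1\le i\le m).\tag{7}$$
It forces each quantity $y'(I-Q_{\gamma_i})y=\|y\|^2-\Phi_{\gamma_i}/c_{\gamma_i}$ into a fixed interval of length $3\eta$. We bound the probability of these $m$ constraints one at a time.

The first $i-1$ constraints depend on $\xi$ only through its projection on $W_i$. Let $v$ be the unit vector along the component of $x_{l_i}$ orthogonal to $W_i$. By (2),
$$v'(I-Q_{\gamma_i})v\ge v'(I-Q_{\{l_i\}})v=\frac{\langle v,x_{l_i}\rangle^2}{g^{-1}+\|x_{l_i}\|^2}\ge\frac1{32K^6}.$$
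Condition on the component of $\xi$ orthogonal to $v$. The $i$th quantity is then a quadratic polynomial in a standard normal variable, with leading coefficient $A\ge\nu^2/(32K^6)$. The preimage of an interval of length $3\eta$ has Lebesgue measure at most $2\sqrt{3\eta/A}$. So the conditional probability of the $i$th constraint is at most $K^7\sqrt\eta/\tau$.

Multiplying these bounds, and summing over chains and pairs $(\bar S,\bar\Phi)$, shows that some event (7) occurs with probability at most
$$K^{12dm^2}K^5\eta^{-2}(K^7\sqrt\eta/\tau)^m\le K^{33dm^2}\eta^{m/4}=K^{-2dm^2}\le p^{-2}.$$

*A slow path contains such a chain.* Suppose that $E$ holds and that no event (7) occurs. Split a greedy path into segments according to the value of $\lfloor\Phi_\gamma/\eta\rfloor$. There are at most $K^3/\eta$ segments.

Suppose one segment has more than $K^{8dm}$ models, and let $\gamma_0$ be its first model. Given $\gamma_0,\dots,\gamma_{i-1}$, let $\gamma_i$ be the first model of the segment with a column that is not close to $W_i$. It exists by Lemma 3, since the models on a path are distinct. It is not $\gamma_0$, and its predecessor has only close columns. The column that is not close is therefore the one just inserted, and it belongs to the appropriate list $\mathcal L_{T_i}$.

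This produces a chain satisfying (7), which is a contradiction. Every greedy path thus has at most $K^{8dm+3}/\eta\le K^{149dm}$ models. Since $m\le9\sqrt{\log p/\log K}$, the theorem follows. □

#### A.2.2. Proof of Theorem 2

**Proof:** Use Section 5 with $t_1=0$ and $H=\lceil\exp\{2c\sqrt{L\log n/D}\}\rceil$. Then $\Lambda=GH+1$, and for an absolute constant $C'$,
$$\log\Lambda\le39w\log H\le C'c^2L/\kappa.$$
This is at most $L/2$ for small $c$. Also $Z=O(n^{1/2-\kappa/2})$, while $\alpha\epsilon^2=n^{1/2-9\kappa/100}$. Hence (3) holds.

Apply Lemma 8(a) with $\theta=P_Vy$. Together with Lemma 5, it shows that the following three events hold with joint probability tending to one: the design has the properties in Lemma 5, $y$ is typical, and a quiet corridor exists.

By Fubini's theorem, we can fix a design with those properties for which the last two events have probability tending to one over $y$ alone. Lemma 7 gives parts A and B. □

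#### A.2.3. Proof of Theorem 3

**Proof:** Choose $\kappa\in(0,1/2)$ with $9a/2<1/2-9\kappa/100$. Use Section 5 with the prelude and $H=\lceil\exp(2n^a)\rceil$. Then
$$w=O(n^a),\qquad n_V\le n^{2a+o(1)},\qquad J\le n^{3a+o(1)}.$$
Since $\Lambda\le t_1(2^J+2H^4)+GH+1$, we get
$$\log\Lambda\le n^{3a+o(1)}=o(L),\qquad (t_1+5)Z\le n^{9a/2+o(1)}=o(\alpha\epsilon^2).$$
Hence (3) holds. By Lemmas 5 and 8(b) and Fubini's theorem, we can fix a design as in Lemma 5 for which, with probability tending to one, $y$ is typical and the routine outputs a quiet corridor. Almost surely no $\langle\omega_\ell,y\rangle$ is zero.

It remains to identify the forward regression start. By Lemma 6(a) and (b), each forward step adds a missing type and minimizes, up to $o(1)$, the increase in $\|\sum\zeta_v\|^2$. By Lemma 5(a), the choices are as follows.

1. The anchors enter first, with increase 0.
2. The special node $v_1$ enters, with increase 4 against 5 for its rivals.
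3. One of $v_2,v_3$ enters, with increase 4 against at least $4.9$.
4. The other enters, with increase 2 against at least $2.9$.

This is the initial model of Lemma 7, which gives parts A and B. □
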